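# Near-Optimal Policy Discretization for Exploration in Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many policies are needed to explore a linear MDP. Qiao and Wang (2023) build two finite policy sets from the $d$-dimensional feature map alone. The set for planning has log-cardinality $\widetilde O(d)$ per layer, and the set for exploration has log-cardinality $\widetilde O(d^2)$. We ask whether exploration really needs the larger set, and we determine the whole trade-off. With $A$ actions, the smallest set that contains a near-optimal policy and retains a $1/\kappa$ fraction of the explorability of every linear MDP has worst-case log-cardinality

$$\widetilde\Theta\Big(d+\min\Big\{\frac{d^2}{\kappa^{3/2}},\ \frac{d\log A}{\kappa}\Big\}\Big)$$

per layer. In particular, the best generalized G-optimal design value that a set of planning size can guarantee is $\widetilde\Theta(d^{5/3})$, compared with $d$ for unrestricted policies. The upper bound decodes a Gaussian sketch of the exploration bonus by sparse regression. The lower bound holds for arbitrary randomized decision rules.

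## 1 Introduction

When deploying a policy is expensive, a reinforcement learning (RL) agent must design each exploration policy offline and then commit to it. Qiao and Wang (2023) do this for linear MDPs through *exploration-preserving policy discretization*. Before seeing any data, they fix a finite set of policies. Every deployment is a mixture over this set, chosen to solve a generalized G-optimal design problem.

The log-cardinality of the set controls uniform convergence in their analysis. It is also, up to a constant, the number of bits needed to tell an agent which policy to run. For planning, $\widetilde O(d)$ bits per layer suffice, since an optimal policy is greedy for a linear function. For exploration they use $\widetilde O(d^2)$ bits, since an exploration bonus is specified by a matrix.

However, a decision rule does not have to represent the bonus. It only has to find an action whose bonus is large on average, and it sees all the features available at the current state. This leads to the following question.

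**Question 1.1.** *How small can an exploration-preserving policy set be, and how much exploration is lost as the set shrinks?*

| Policy set | $\log\lvert\Pi_h\rvert$ | Explorability retained | Design value against all policies |
|---|---|---|---|
| Planning set (Qiao and Wang, 2023) | $\widetilde O(d)$ | – | – |
| Explorative set (Qiao and Wang, 2023) | $\widetilde O(d^2)$ | $\widetilde\Omega((\lambda^\star)^2/d)$ | – |
| State-wise design (Ruan et al., 2021)† | $0$ | – | $d^2$ |
| Mixed softmax (Ruan et al., 2021)† | $d^2$ parameters per rule | – | $\widetilde O(d)$ |
| **Theorem 5.2** | $\widetilde O(d\log A)$ | $\Omega(\lambda^\star)$ | $O(d)$ |
| **Theorem 5.2** | $\widetilde O(d\ell)$ | $\Omega(\lambda^\star(\ell/d)^{2/3})$ | $O(d(d/\ell)^{2/3})$ |
| **Lower bound (Theorem 5.3)** | at most $d\ell$ | $\widetilde O(\lambda^\star(\ell/d)^{2/3})$ | $\widetilde\Omega(d(d/\ell)^{2/3})$ |

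*Table 1: Here $\lambda^\star$ is the explorability of the MDP and $1\le \ell\le d$. Additive discretization errors are omitted. The last two rows place no limit on the number of actions. †: for horizon one.*

**Our contributions.** We answer Question 1.1 up to one logarithmic factor.

- We construct a policy set of the size given in the abstract (Theorem 5.2). For any policy, some Markov mixture over this set matches its value under every linear reward and retains a $1/\kappa$ fraction of its feature covariance at all layers simultaneously.
- We prove a matching lower bound (Theorem 5.3). For constant loss, the $d^2$ of Qiao and Wang is necessary with exponentially many actions, and it can be replaced by $d$ with polynomially many.
- We obtain the optimal generalized G-optimal design value for every log-cardinality between $d$ and $d^2$ (Corollary 5.4). We also obtain a lower bound on the number of parameters of any Lipschitz family of exploration policies (Section 7.2).

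### 1.1 Closely related works

Finite policy sets for *planning* in linear MDPs appear in Wagenmaker and Jamieson (2022), Qiao and Wang (2023), Golowich et al. (2023) and Liu et al. (2023). The closest work on *exploration*, apart from Qiao and Wang, is the distributional optimal design of Ruan et al. (2021) for contextual bandits. They treat two extremes: a rule that knows nothing about the instance, and mixtures of rules that each store a $d\times d$ matrix. We know of no earlier work on the trade-off between these extremes.

Our problem is related to matrix sketching. Andoni et al. (2016) study sketches that evaluate a quadratic form. Estimating the squared operator norm within a factor $\kappa$ takes $\Theta(d^2/\kappa^2)$ linear measurements (Li and Woodruff, 2016). For squared $q\to2$ norms, $O(d^2/\kappa)$ measurements suffice (Krishnan et al., 2018). Here the decoder must *find* a good point in an arbitrary set that the encoder does not know, and the encoding may be nonlinear. The optimal exponent of $\kappa$ lies strictly between those two.

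**A remark on technical novelty.** Acting greedily on a Johnson–Lindenstrauss sketch of the bonus explains the term $d\log A/\kappa$. For large action sets that argument gives only $d^2/\kappa$, and reaching $d^2/\kappa^{3/2}$ takes a different decoder. In the lower bound, a rule that succeeds with probability $1/\kappa$ is already good enough. A mutual information bound combined with Fano's inequality is therefore too weak, and we prove a tail bound on the information that a rule can carry. Appendix A credits the standard tools we use.

## 2 Problem setup

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_W^2=x^\top Wx$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The pseudoinverse of $\Sigma$ is $\Sigma^\dagger$. Tildes hide factors polylogarithmic in $d$, $H$ and $1/\epsilon$, but never factors of $\log A$.

**Linear MDP (Jin et al., 2020).** The state space $\mathcal S$ is standard Borel, the action set is $\mathcal A=[A]$, and the horizon is $H$. We assume $A,d\ge2$. The measurable feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|\le1$. A linear MDP with these features has an arbitrary initial distribution, and

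$$P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1].$$

Here $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

For a possibly history-dependent policy $\pi$, let $V^\pi(r)$ be its value and let $\Lambda_{\pi,h}=\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. Following Qiao and Wang, the *explorability* of the MDP is

$$\lambda^\star=\min_h\sup_\pi\lambda_{\min}(\Lambda_{\pi,h}).$$

**Policy sets.** A *rule* is a measurable map from states to distributions over actions. A *policy set* is a product $\Pi=\Pi_1\times\dots\times\Pi_H$ of finite sets of rules. A mixture in $\Delta(\Pi)$ draws one element of $\Pi$ and follows it for the episode.

**Definition 2.1.** A policy set $\Pi$ is a *$(\kappa,\epsilon)$-discretization* for $\phi$ if the following hold in every linear MDP with features $\phi$:

1. $\max_{\pi\in\Delta(\Pi)}\lambda_{\min}(\Lambda_{\pi,h})\ge\lambda^\star/\kappa-\epsilon$ for all $h$.
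2. $\Pi$ contains an $\epsilon$-optimal policy.

Let $b^\star(d,H,A,\kappa,\epsilon)$ be the least $b$ such that every feature map has a $(\kappa,\epsilon)$-discretization with $\log|\Pi_h|\le b$ for all $h$.

These are quantitative forms of Conditions (1) and (2) in Section 3.2 of Qiao and Wang.

**Generalized G-optimal design.** We also measure how well $\Pi$ covers all policies, through

$$g_h(\Pi)=\inf_{\pi_0\in\Delta(\Pi)}\ \sup_\pi\ \operatorname{tr}\big(\Lambda_{\pi,h}\Lambda_{\pi_0,h}^{-1}\big).$$

A singular $\Lambda_{\pi_0,h}$ is given the value $+\infty$. Taking $\pi=\pi_0$ shows that $g_h(\Pi)\ge d$.

## 3 Technique overview

This section gives intuition only. Complete proofs are in Appendices B–E.

### 3.1 Reduction to one-step optimism

Fix a state and write $x_a=\phi(s,a)$. An optimistic agent maximizes $\langle w,x_a\rangle+\|x_a\|_W^2$ for some vector $w$ and matrix $W$. We look for a random rule that attains this maximum once its own bonus is multiplied by $\kappa$. By minimax duality, mixtures of such rules can match the mean feature of any policy and dominate $1/\kappa$ of its covariance. In a linear MDP the mean feature determines the next state distribution, so the loss $\kappa$ does not compound across layers.

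### 3.2 Decoding a sketched bonus

Our rules replace $W$ by samples $g_1,\dots,g_k\sim N(0,W)$. Normalize the largest bonus at the current state to one. Suppose the classical G-optimal design at this state, which needs no information about $W$, earns an average bonus $u$.

In the geometry of that design, each sample has mean squared length $du$. So the sketch has little noise precisely when the design performs badly. A sparse regression of the sketch on the features then finds an action with bonus of order $(k/du)^2$, capped at a constant. The better of the two options always earns order $(k/d)^{2/3}$. Hence $k\approx d/\kappa^{3/2}$ samples suffice.

### 3.3 Hiding the informative action

In the hard instance, all features lie near the graph of an unknown matrix $M$. The directions that are hard to explore are transverse to this graph. A state displays $M+G+\sqrt\tau\,uv^\top$, where $G$ is Gaussian noise and $\tau\approx\kappa$. It also displays $e^L$ random actions, one of which is aligned with $v$.

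A $b$-bit description of $M$ reveals only about $\tau b/d$ bits about $v$. If this is below $L$, the rule cannot identify the aligned action. Its best alternative has squared correlation about $(L/d)^2$ with $v$. Choosing $L=d/\sqrt\tau$ makes this correlation useless, and so forces $b\gtrsim d^2/\tau^{3/2}$.

## 4 Algorithms

Let $C_1=2\cdot10^5$, and let $C_2$ be a sufficiently large universal constant. We have not optimized constants. Given $\kappa\ge C_1$ and $\epsilon\in(0,1/2]$, set

$$\beta=\min\Big\{\frac\kappa{C_1},d\Big\},\qquad \eta=\frac{\epsilon}{H^2\sqrt d},\qquad \zeta=\frac{\eta}{C_2d^2},$$

$$k=\Big\lceil16\min\Big\{\frac d{\beta^{3/2}},\frac{\log A}\beta\Big\}+16\log\frac1\zeta\Big\rceil.$$

We use the theorem of Kiefer and Wolfowitz (1960); see Lattimore and Szepesvári (2020, Theorem 21.1). Every finite family $\{x_a\}\subset\mathbb R^d$ has a *G-optimal design*. This is a distribution $\nu$ on at most $d^2$ of its points such that $\Sigma=\sum_a\nu(a)x_ax_a^\top$ has range $\operatorname{span}\{x_a\}$, and $\|x_a\|^2_{\Sigma^\dagger}\le d$ for all $a$.

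> **Algorithm 1: Shortlist via sparse regression**
>
> **Input:** A nonempty set $\mathcal B\subseteq\mathcal A$, its features $x_a$, and vectors $\bar g_1,\dots,\bar g_k$.
>
> 1. Compute a G-optimal design $\nu$ for $\{x_a\}_{a\in\mathcal B}$, with matrix $\Sigma$.
> 2. For each $\omega\in\{\pm1\}^k$, put $y_\omega=k^{-1/2}\sum_i\omega_i\bar g_i$. Writing $Xc=\sum_{a\in\mathcal B}c_ax_a$, choose $c^\omega$ with at most $d$ nonzero entries that maximizes
> $$\langle y_\omega,Xc\rangle-\frac1{2d}\|Xc\|_{\Sigma^\dagger}^2-\frac1{2\sqrt\beta}\|c\|_1^2\quad\text{over }c\in\mathbb R^{\mathcal B}.$$
>
> **Output:** The union of the supports of $\nu$ and of all the $c^\omega$.

A sparse maximizer exists, because minimizing $\|c\|_1$ for fixed $Xc$ is a linear program with $d$ equality constraints.

> **Algorithm 2: The rule with parameters $(\bar w,\bar g_1,\dots,\bar g_k,\bar g_1',\dots,\bar g_k')$**
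>
> **Input:** A state $s$, with $x_a=\phi(s,a)$.
>
> 1. Compute the gaps $\Delta(a)=\max_{a'}\langle\bar w,x_{a'}\rangle-\langle\bar w,x_a\rangle$.
> 2. If $\log A\le d/\sqrt\beta$, set $\mathcal C=\mathcal A$ and $\alpha=1$.
> 3. Otherwise set $\alpha=3300\beta$. Let $\mathcal C$ consist of one action of gap zero, together with the outputs of Algorithm 1 on $\{a:\Delta(a)\le2^{-j}\}$ for all integers $0\le j\le\log_2(4/\eta)$.
> 4. Estimate the bonus by $\widehat q(a)=k^{-1}\sum_i\langle\bar g_i',x_a\rangle^2$.
>
> **Output:** An action $\widehat a\in\arg\max_{a\in\mathcal C}\{4\alpha\,\widehat q(a)-\Delta(a)\}$.

All choices above can be fixed as semialgebraic functions of the features. Each parameter tuple therefore defines a deterministic, measurable rule.

**The policy set.** Let $\mathcal L=(\zeta/\sqrt d)\mathbb Z^d$. Let $\mathcal R$ be the set of rules whose $2k+1$ parameter vectors lie in $\mathcal L$ and have norm at most $1/\zeta$. Our policy set is $\Pi=\mathcal R^H$.

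## 5 Main results

Throughout, we write

$$k^\star=\min\Big\{\frac d{\kappa^{3/2}},\ \frac{\log A}\kappa\Big\}.$$

**Theorem 5.1.** *There are universal constants $c,C>0$ such that, for all $d\ge C$, $\kappa\ge C$, $A\ge2$, $H\ge1$ and $0<\epsilon\le(dH)^{-11}$,*

$$c\,d\Big(k^\star+\log\frac1\epsilon\Big)\ \le\ b^\star(d,H,A,\kappa,\epsilon)\ \le\ C\,d\Big(k^\star+\log\frac1\epsilon\Big)\log\frac1\epsilon .$$

Both directions hold in stronger forms.

**Theorem 5.2 (Upper bound).** *Let $\kappa\ge C_1$, $\epsilon\in(0,1/2]$ and $\iota=\log(dH/\epsilon)$. The policy set of Section 4 satisfies $\log|\Pi_h|=O(d(k^\star+\iota)\iota)$. For every linear MDP with features $\phi$ and every policy $\pi$, there is a Markov policy $\pi'\in\Delta(\Pi)$ such that*

$$\Lambda_{\pi',h}\succeq\tfrac1\kappa\Lambda_{\pi,h}-\epsilon I\quad\text{for all }h,\qquad |V^{\pi'}(r)-V^\pi(r)|\le\epsilon\quad\text{for all linear rewards }r.$$

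*Moreover, if $\lambda^\star\ge2\kappa d\epsilon$, then $g_h(\Pi)\le2\kappa d$ for all $h$.*

**Theorem 5.3 (Lower bound).** *There are universal constants $c_3,C_3>0$ with the following property. Suppose $\kappa\ge2$ and $k^\star\ge C_3\log\kappa$. Then there is a $d$-dimensional feature map with $A$ actions such that, whenever a policy set has $\log|\Pi_h|\le c_3dk^\star$ at some layer $h$, some linear MDP with these features satisfies*

$$\lambda^\star\ge2\kappa d^{-10},\qquad \max_{\pi\in\Delta(\Pi)}\lambda_{\min}(\Lambda_{\pi,h})\le\frac{\lambda^\star}{2\kappa},\qquad g_h(\Pi)\ge\kappa d.$$

**Corollary 5.4.** *Let $1\le\ell\le d$, and consider linear MDPs with $\lambda^\star\ge d^{-10}$ and any finite number of actions.*

- *Every feature map has a policy set with $\log|\Pi_h|=\widetilde O(d\ell)$ and $g_h(\Pi)=O(d(d/\ell)^{2/3})$, for all such MDPs and all $h$.*
- *For some feature map, every policy set with $\log|\Pi_h|\le d\ell$ has $g_h(\Pi)=\Omega\big(d\,(d/(\ell+\log d))^{2/3}\big)$ in some such MDP.*

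**Exploration versus planning.** With polynomially many actions, a set of planning size $\widetilde O(d)$ can preserve exploration up to a constant factor. With unrestricted actions, the best set of that size loses a factor $\widetilde\Theta(d^{2/3})$ in the worst case, and its design value is $\widetilde\Theta(d^{5/3})$.

**Dependence on $\lambda^\star$.** Qiao and Wang prove that their explorative set retains explorability $\widetilde\Omega((\lambda^\star)^2/d)$. With $\kappa=C_1$ and $\epsilon\le\lambda^\star/(2C_1)$, Theorem 5.2 retains $\Omega(\lambda^\star)$, using log-cardinality $\widetilde O(d\min\{d,\log A\})$.

**Markov policies suffice.** The policy $\pi'$ draws its rule independently at each layer. Unlike a general mixture, it does not need to remember a random choice made at the start of the episode.

## 6 Proof sketch

**Upper bound.** The central step is the following lemma.

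**Lemma 6.1.** *For every $\|w\|\le1$ and $0\preceq W\preceq I$, there is a distribution $p$ on $\mathcal R$ such that, at every state $s$,*

$$\mathbb E_{\psi\sim p}\Big[\langle w,\phi(s,\psi(s))\rangle+\kappa\|\phi(s,\psi(s))\|_W^2\Big]\ge\max_a\Big[\langle w,\phi(s,a)\rangle+\|\phi(s,a)\|_W^2\Big]-\eta.$$

The distribution $p$ is obtained by rounding $w$ and $2k$ independent samples from $N(0,W)$ to $\mathcal L$. Appendix B shows that the first $k$ samples produce a shortlist containing a good action. The list has size $e^{O(k)}$, so the other $k$ samples suffice to choose from it. Appendix C completes the proof and applies minimax duality layer by layer.

**Lower bound.** We draw the hidden matrix $M$ uniformly from a large box and let $J$ index the best rule for $M$. Identifying opposite faces of the box makes the prior translation invariant. The posterior mean of the noise then has squared Frobenius norm of order at most $\log|\Pi_h|$. The random direction $u$ sees only about a $1/d$ fraction of it.

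The logarithmic Sobolev inequality turns this into a tail bound on the posterior density of $v$ (Lemma D.3). A second moment argument then shows that seeing the list of actions adds almost nothing (Lemma D.4).

## 7 Some discussions

### 7.1 Adaptivity does not compensate for a small set

Suppose a fully adaptive algorithm runs $K$ episodes using only policies from $\Delta(\Pi)$. Its unnormalized empirical covariance at layer $h$ has expectation $K\Lambda_{\pi_0,h}$ for some $\pi_0\in\Delta(\Pi)$. Since $\lambda_{\min}$ is concave, the expected smallest eigenvalue in the instance of Theorem 5.3 is at most $K\lambda^\star/(2\kappa)$. This holds for any number of deployments, even when the MDP is known.

### 7.2 Parametric policies

Qiao and Wang suggest softmax or other differentiable policy classes as a way to approximate their design problem. Consider rules $\psi_\vartheta$ indexed by $\vartheta\in[-1,1]^N$. Suppose that, for some $L_0\ge1$,

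$$\|\psi_\vartheta(\cdot|s)-\psi_{\vartheta'}(\cdot|s)\|_1\le L_0\|\vartheta-\vartheta'\|_\infty .$$

In our hard instance the state distribution does not depend on the policy. Rounding $\vartheta$ to a grid of mesh $d^{-10}/L_0$ therefore changes each covariance by at most $d^{-10}\le\lambda^\star/(2\kappa)$. Under the conditions of Theorem 5.3, mixtures of these rules can guarantee explorability above $\lambda^\star/\kappa$ only if

$$N\log(3L_0d^{10})>c_3dk^\star.$$

For example, linear softmax policies with polynomially bounded weights lose a factor $\widetilde\Omega(d^{2/3})$ in the worst case.

### 7.3 Scope and computation

Our results describe what a policy set can express. They do not give a new sample complexity bound for reward-free RL, which need not cover every policy.

Since $2^k$ is polynomial in $A$ and $1/\zeta$, evaluating one of our rules takes $\operatorname{poly}(A,d,H,1/\epsilon)$ convex programs. We do not give an efficient method for finding the best mixture.

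## 8 Conclusion

We determined the size of exploration-preserving policy sets for linear MDPs up to one logarithmic factor. With large action sets, allowing a factor $\kappa$ of loss in exploration saves a factor $\kappa^{3/2}$ in description length, until the cost of planning is reached. The remaining factor $\log(1/\epsilon)$ and the behavior for $\kappa$ close to one are open.

## A Extended related works

**Deployment-efficient exploration.** Huang et al. (2022) formalized deployment complexity, and they also discretize value functions to control uniform convergence. Zhang et al. (2025) achieve $H$ deployments without an explorability assumption. Zanette et al. (2021) design a single exploration policy for contextual bandits. These works optimize samples and deployments, whereas we optimize the size of the policy set.

**Sources of the techniques.** The program in Algorithm 1 is a homogeneous variant of the elastic net (Zou and Hastie, 2005) and of atomic norm denoising (Bhaskar et al., 2013). Krishnan et al. (2018) enumerate sign combinations of one sketch and test them with a second sketch. Matching expected features goes back at least to Abbeel and Ng (2004).

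Gaussian noise with a rank-one spike is the hard distribution of Li and Woodruff (2016). Lemma D.2 is a variant of the exponential integrability argument of Bobkov and Götze (1999). Inequality (6) is the standard Gaussian level-one inequality. Lemma D.4 adapts the soft covering idea of Wyner (1975).

## B Analysis of the shortlist

### B.1 A technical lemma

Let $\{\tilde x_a\}$ be a finite subset of the unit ball, and let $\gamma\in(0,1]$. On the span of this set, define

$$\|x\|_*=\min\Big\{\|c\|_1:\sum_ac_a\tilde x_a=x\Big\}.$$

For $y\in\mathbb R^d$, let

$$f(y)=\max_x\Big\{\langle y,x\rangle-\tfrac12\|x\|^2-\tfrac\gamma2\|x\|_*^2\Big\},$$

where $x$ ranges over the span, and let $\widehat x(y)$ be the maximizer.

The penalty is even and 1-strongly convex. Hence $f$ is convex, and $\widehat x=\nabla f$ is odd and 1-Lipschitz. Optimality under rescaling of $x$ gives

$$\gamma\|\widehat x(y)\|_*^2=\langle y,\widehat x(y)\rangle-\|\widehat x(y)\|^2. \tag{1}$$

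**Lemma B.1.** *Fix $v$ with $\sigma:=\max_a|\langle v,\tilde x_a\rangle|>0$. Let $z$ be a symmetric random vector with $\mathbb E\|z\|^2\le\sigma^2/\gamma$. Let $e$ be a random vector, possibly dependent on $z$, with $\|e\|\|v\|\le\sigma^2/32$. Let $\mathcal C$ be the support of a minimum-$\ell_1$ representation of $\widehat x(v+z+e)$. Then, reading an empty maximum as zero,*

$$\mathbb E\max_{a\in\mathcal C}\langle v,\tilde x_a\rangle^2\ge\frac{\gamma^2\sigma^2}{544}.$$

*Proof.* Choose $x^\star\in\{\pm\tilde x_a\}$ with $\langle v,x^\star\rangle=\sigma$. Evaluating the objective for $f(v+z)$ at $\widehat x(z)+\frac\sigma4x^\star$ gives

$$f(v+z)-f(z)\ge\langle v,\widehat x(z)\rangle+\frac\sigma4\langle z-\widehat x(z),x^\star\rangle+\frac\sigma4\big(\sigma-\gamma\|\widehat x(z)\|_*\big)-\frac{\sigma^2}{16}.$$

The first two terms on the right are odd in $z$, so they have mean zero. By (1), $\gamma\|\widehat x(z)\|_*^2\le\|z\|^2/4$, and hence $\gamma\,\mathbb E\|\widehat x(z)\|_*\le\sigma/2$. Convexity of $f$ now gives

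$$\mathbb E\langle v,\widehat x(v+z)\rangle\ge\mathbb E[f(v+z)-f(z)]\ge\frac{\sigma^2}{16}.$$

Put $x=\widehat x(v+z+e)$ and $\Gamma=\mathbb E\langle v,x\rangle$. By the Lipschitz property, $\Gamma\ge\sigma^2/32$. Also $\|e\|\le\sigma/32$, because $\|v\|\ge\sigma$. Applying (1) again,

$$\gamma\,\mathbb E\|x\|_*^2\le\Gamma+\frac14\mathbb E\|z+e\|^2\le\Gamma+\frac{\sigma^2}{2\gamma}\le\frac{17\Gamma}\gamma.$$

Finally, $\langle v,x\rangle\le\|x\|_*\max_{a\in\mathcal C}|\langle v,\tilde x_a\rangle|$. By Cauchy–Schwarz, the expectation in the lemma is at least

$$\frac{\Gamma^2}{\mathbb E\|x\|_*^2}\ge\frac{\gamma^2\Gamma}{17}\ge\frac{\gamma^2\sigma^2}{544}.\qquad\blacksquare$$

### B.2 The shortlist contains an informative action

Fix $0\preceq W\preceq I$ and write $q(a)=\|x_a\|_W^2$. Let $g_1,\dots,g_k$ be independent $N(0,W)$ vectors. Let $\bar g_i$ be a nearest point of $\mathcal L$ to $g_i$, so that $\|\bar g_i-g_i\|\le\zeta$.

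**Lemma B.2.** *Suppose $k\ge16d/\beta^{3/2}$, and suppose $a^\circ\in\mathcal B$ has $q^\circ:=q(a^\circ)\ge\eta/4$. Then the output $\mathcal C$ of Algorithm 1 satisfies*

$$\mathbb E\max_{a\in\mathcal C}q(a)\ge\frac{q^\circ}{1100\beta}.$$

*Proof.* The average of $q$ under the design $\nu$ is $\operatorname{tr}(W\Sigma)$. If this is at least $q^\circ/\beta$, the support of $\nu$ proves the claim. So assume that $\operatorname{tr}(W\Sigma)<q^\circ/\beta$.

Let $v_0=Wx_{a^\circ}/\sqrt{q^\circ}$. Then $\|v_0\|\le1$. By Cauchy–Schwarz, $\langle v_0,x_a\rangle^2\le q(a)$ for every $a$, with equality at $a^\circ$. Decompose

$$g_i=\xi_iv_0+z_i,\qquad \xi_i=\langle g_i,x_{a^\circ}\rangle/\sqrt{q^\circ}.$$

Here $\xi_i\sim N(0,1)$ is independent of $z_i\sim N(0,W-v_0v_0^\top)$.

Take $\omega_i=\operatorname{sign}\xi_i$ and $t=k^{-1/2}\sum_i|\xi_i|$. With probability at least $1/2$, at least half of the $|\xi_i|$ exceed $1/2$, and then $t\ge\sqrt k/4$. Condition on values of $\xi_1,\dots,\xi_k$ with this property. Then

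$$y_\omega=tv_0+z_0+e_0,\qquad z_0\sim N(0,W-v_0v_0^\top),\qquad \|e_0\|\le\sqrt k\,\zeta\le4t\zeta.$$

Let $T=(d\Sigma)^{1/2}$, so that $\|T\|\le\sqrt d$. Put $\tilde x_a=T^\dagger x_a$. Then $\|\tilde x_a\|\le1$, and $\langle Ty,\tilde x_a\rangle=\langle y,x_a\rangle$ for every $y$. With $\gamma=\beta^{-1/2}$, the vector $c^\omega$ is a minimum-$\ell_1$ representation of $\widehat x(Ty_\omega)$.

We apply Lemma B.1 with $v=tTv_0$, $z=Tz_0$ and $e=Te_0$. We have $\sigma^2\ge t^2q^\circ\ge dq^\circ/\beta^{3/2}$. The hypotheses hold because

$$\mathbb E\|z\|^2\le d\operatorname{tr}(W\Sigma)\le\frac{dq^\circ}\beta\le\frac{\sigma^2}\gamma,\qquad \|e\|\|v\|\le4d\zeta t^2\le\frac{t^2q^\circ}{32}\le\frac{\sigma^2}{32}.$$

Since $\langle v,\tilde x_a\rangle^2\le t^2q(a)$, the conditional expectation of $\max_{\mathcal C}q$ is at least $q^\circ/(544\beta)$. The conditioning event has probability at least $1/2$, which finishes the proof. ∎

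## C Proof of Theorem 5.2

### C.1 Proof of Lemma 6.1

The claim becomes weaker as $\kappa$ increases, so we may assume $\kappa=C_1\beta\le C_1d$. Draw all the $g_i$ and $g_i'$ independently from $N(0,W)$. Round them and $w$ to $\mathcal L$, ignoring the norm restriction for now. This distribution does not depend on the state. Fix a state and write $q(a)=\|x_a\|_W^2$.

**Step 1: the list.** We claim that

$$\mathbb E\max_{a\in\mathcal C}[\alpha q(a)-\Delta(a)]\ge\max_{a\in\mathcal A}[q(a)-\Delta(a)]-\frac\eta4. \tag{2}$$

This is immediate when $\log A\le d/\sqrt\beta$. Otherwise $k\ge16d/\beta^{3/2}$. Let $a^\circ$ attain the maximum on the right, and put $q^\circ=q(a^\circ)$. That maximum lies in $[0,q^\circ]$, so $\Delta(a^\circ)\le q^\circ$.

If $q^\circ<\eta/4$, the action of gap zero proves (2). If not, Algorithm 2 uses some level $2^{-j}\in[q^\circ,2q^\circ)$. The set at this level contains $a^\circ$, and all its gaps are below $2q^\circ$. By Lemma B.2, the left side of (2) is at least $3q^\circ-2q^\circ=q^\circ$.

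**Step 2: the choice from the list.** Condition on $g_1,\dots,g_k$, which fixes $\mathcal C$. Let $a^\dagger$ maximize $\alpha q-\Delta$ on $\mathcal C$. The unrounded estimate $q'(a)=k^{-1}\sum_i\langle g_i',x_a\rangle^2$ has the law of $q(a)\chi_k^2/k$, and

$$q'(a)/2-\zeta^2\le\widehat q(a)\le2q'(a)+2\zeta^2.$$

Chernoff bounds give $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$ and $\mathbb P(\chi_k^2\ge2k+4u)\le e^{-k/16-u}$ for $u\ge0$. Hence, with probability at least $1-2\zeta$,

$$q'(a^\dagger)\ge\frac{q(a^\dagger)}2\qquad\text{and}\qquad q'(a)\le\Big(2+\frac{4\log|\mathcal C|}k\Big)q(a)\quad\text{for all }a\in\mathcal C.$$

On this event, the definition of $\widehat a$ gives

$$\alpha q(a^\dagger)-\Delta(a^\dagger)\le16\alpha\Big(1+\frac{2\log|\mathcal C|}k\Big)q(\widehat a)-\Delta(\widehat a)+12\alpha\zeta^2.$$

The coefficient of $q(\widehat a)$ is at most $\kappa$ in both cases:

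- If $\log A\le d/\sqrt\beta$, then $\alpha=1$ and $\log|\mathcal C|\le\beta k$. The coefficient is at most $48\beta$.
- Otherwise $|\mathcal C|\le1+(1+\log_2(4/\eta))(d^2+d2^k)\le2^k/\zeta\le e^k$. The coefficient is at most $48\alpha\le C_1\beta$.

Off the event, $\kappa q(\widehat a)-\Delta(\widehat a)$ falls short of $\alpha q(a^\dagger)-\Delta(a^\dagger)$ by at most $\alpha+4$. Together with (2), this gives

$$\mathbb E[\kappa q(\widehat a)-\Delta(\widehat a)]\ge\max_a[q(a)-\Delta(a)]-\eta/4-O(d\zeta).$$

**Step 3: rounding.** Add $\max_a\langle\bar w,x_a\rangle$ to both sides. Replacing $\bar w$ by $w$ costs at most $2\zeta$. By Markov's inequality, the probability that some parameter has norm above $1/\zeta$ is at most $8kd\zeta^2=O(d\zeta)$. On that event we substitute a fixed rule from $\mathcal R$, which changes the payoff by at most $\kappa+2=O(d)$. The total error is $\eta/4+O(d^2\zeta)$, which is at most $\eta$ when $C_2$ is large enough. ∎

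### C.2 Main proof

Counting lattice points gives

$$\log|\mathcal R|\le(2k+1)\,d\log(3\sqrt d/\zeta^2)=O(d(k^\star+\iota)\iota).$$

Fix an MDP and a policy $\pi$, and let $\nu_h$ be the law of $s_h$ under $\pi$. For $p\in\Delta(\mathcal R)$, draw $s\sim\nu_h$ and $\psi\sim p$ independently. Let $m_h(p)$ and $\Lambda_h(p)$ be the first and second moments of $\phi(s,\psi(s))$. Consider the bi-affine function

$$F(p;w,W)=\big\langle w,\ m_h(p)-\mathbb E_\pi\phi(s_h,a_h)\big\rangle+\operatorname{tr}\big(W(\kappa\Lambda_h(p)-\Lambda_{\pi,h})\big).$$

By Lemma 6.1, for every $\|w\|\le1$ and $0\preceq W\preceq I$, some $p$ gives $F\ge-\eta$. Both domains are compact and convex. By the minimax theorem, a single $p_h$ works for all $(w,W)$. Taking first $W=0$, and then $w=0$ with $W$ a rank-one projection, gives

$$\|m_h(p_h)-\mathbb E_\pi\phi(s_h,a_h)\|\le\eta,\qquad \kappa\Lambda_h(p_h)\succeq\Lambda_{\pi,h}-\eta I. \tag{3}$$

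Let $\pi'=p_1\otimes\dots\otimes p_H$. This is a Markov policy; call its state laws $\nu_h'$. Put $\delta_h=\sup_{|f|\le1}|\int f\,d(\nu_h'-\nu_h)|$, so that $\delta_1=0$.

Applying one step of $\pi'$ to both $\nu_h'$ and $\nu_h$ does not increase their distance. By (3) and linearity of $P_h$, the image of $\nu_h$ is within $\sqrt d\,\eta$ of $\nu_{h+1}$. Hence $\delta_h\le(h-1)\sqrt d\,\eta$. It follows that

$$\Lambda_{\pi',h}\succeq\Lambda_h(p_h)-\delta_hI\succeq\tfrac1\kappa\Lambda_{\pi,h}-\epsilon I,\qquad |V^{\pi'}(r)-V^\pi(r)|\le\sum_h(\delta_h+\sqrt d\,\eta)\le\epsilon.$$

For the last claim, let $\Sigma$ maximize $\log\det$ over the closure of the convex set $\{\Lambda_{\pi,h}\}_\pi$. As in the generalized G-optimal design of Qiao and Wang, first-order optimality gives $\operatorname{tr}(\Lambda_{\pi,h}\Sigma^{-1})\le d$ for all $\pi$. Thus $\Sigma\succeq\Lambda_{\pi,h}/d$ for all $\pi$, and so $\Sigma\succeq(\lambda^\star/d)I\succeq2\kappa\epsilon I$.

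By the first claim and compactness of $\Delta(\Pi)$, some $\pi'\in\Delta(\Pi)$ has $\Lambda_{\pi',h}\succeq\Sigma/\kappa-\epsilon I\succeq\Sigma/(2\kappa)$. Therefore $g_h(\Pi)\le2\kappa d$. ∎

## D Proof of Theorem 5.3

### D.1 The hard instance

Let $\tau\ge2$, and let $B\le A$ be an integer such that $L=\log B$ satisfies

$$1600\,\tau\log\tau\le L\le d/\sqrt\tau. \tag{4}$$

In particular, $d>2000$ and $\tau\le d$. Put $n=\lfloor(d-1)/2\rfloor$, $m=d-1-n$ and $Q=d^4$. Then $d/3\le n\le m$.

**Features.** A state is a tuple $s=(Y,\xi_1,\dots,\xi_B)$. Here $Y\in\mathbb R^{n\times m}$ has $\|Y\|_F\le d^5$, and the $\xi_a$ are unit vectors in $\mathbb R^m$. Define

$$\phi(s,a)=\tfrac12\big(1,\ \xi_a,\ d^{-5}Y\xi_a\big).$$

Actions beyond $B$ duplicate action 1.

**Transitions.** For $M\in[0,Q)^{n\times m}$, we define a state distribution $\nu_M$. Draw the following independently:

- an $n\times m$ matrix $G$ with independent standard Gaussian entries;
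- a vector $u$ uniform on $\{\pm n^{-1/2}\}^n$;
- vectors $x_1,\dots,x_B\sim N(0,I_m)$, and an index $a^\star$ uniform on $[B]$.

Set

$$v=x_{a^\star},\qquad U=G+\sqrt\tau\,uv^\top,\qquad \widetilde U=U\,\mathbf 1\{\|U\|_F\le Q\}.$$

The state has $Y=M+\widetilde U$ and $\xi_a=x_a/\|x_a\|$.

The MDP indexed by $M$ has zero rewards and draws every state independently from $\nu_M$. It is linear, with $\mu_h=(2\nu_M,0,\dots,0)$.

**Proposition D.1.** *Consider any set of at most $e^b$ rules, where $b\le nL/(32\tau)$. There is an $M$ such that, for each of these rules, its action $\widehat a$ at $s\sim\nu_M$ satisfies $\mathbb E\|\widetilde U\xi_{\widehat a}\|^2\le100d$.*

We prove this in Section D.3. We will use $\mathbb E\|v\|^4=m^2+2m\le d^2$. We will also use the bound $\mathbb P(\|G\|>\sqrt n+\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$ (Davidson and Szarek, 2001), which implies

$$\mathbb E\,e^{\|G\|^2/8}\le2e^{d/2},\qquad \mathbb E\|G\|^2\le5d. \tag{5}$$

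### D.2 Technical lemmas

Write $\mathsf N=N(0,I_m)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that

$$\mathrm{KL}(\nu\|\mathsf N)\le\tfrac12\,\mathbb E_\nu\|\nabla\log(d\nu/d\mathsf N)\|^2 .$$

**Lemma D.2.** *Let $\rho$ be a smooth probability density with respect to $\mathsf N$, with $\log\rho$ and $\nabla\log\rho$ bounded. Write $\mathbb E_\rho$ for expectation under $\rho\,\mathsf N$. For $0<\theta\le1$,*

$$\mathbb E_\rho\,\rho^\theta\le\mathbb E_\rho\exp(2\theta\|\nabla\log\rho\|^2).$$

*Proof.* Let $\Gamma=\log\mathbb E_\rho\rho^\theta$, let $\nu=e^{-\Gamma}\rho^{1+\theta}\mathsf N$, and let $D=\mathbb E_\nu\log\rho$. Then

$$\mathrm{KL}(\nu\|\rho\mathsf N)=\theta D-\Gamma,\qquad \mathrm{KL}(\nu\|\mathsf N)=D+\mathrm{KL}(\nu\|\rho\mathsf N)\ge D.$$

The logarithmic Sobolev inequality, followed by the variational formula for relative entropy, gives

$$\theta D\le2\theta\,\mathbb E_\nu\|\nabla\log\rho\|^2\le\theta D-\Gamma+\log\mathbb E_\rho\exp(2\theta\|\nabla\log\rho\|^2).$$

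Cancelling $\theta D$ proves the lemma. ∎

**The periodic model.** Now draw $M$ uniformly from $[0,Q)^{n\times m}$, independently of the other variables. Let $J=J(M)$ be a measurable function with at most $e^b$ values, where $b\le nL/(32\tau)$. We discard values of probability zero. With entrywise reduction modulo $Q$, define

$$Z=(M+G)\bmod Q,\qquad Y^\circ=(M+U)\bmod Q,\qquad \Theta=(Y^\circ,u,J).$$

The matrix $Z$ is uniform and independent of $G$. Therefore

$$p_j(z):=\mathbb P_G\big(J((z-G)\bmod Q)=j\big)=\mathbb P(J=j\mid Z=z).$$

Each $p_j$ is a Gaussian convolution of a periodic indicator function, so it is smooth, periodic and positive.

The pair $(u,v)$ is independent of $(Z,J)$, and $Y^\circ=(Z+\sqrt\tau\,uv^\top)\bmod Q$. By Bayes' rule, the conditional law of $v$ given $\Theta$ has density

$$\rho_\Theta(x)\propto p_J(Y^\circ-\sqrt\tau\,ux^\top)$$

with respect to $\mathsf N$. This density satisfies the hypotheses of Lemma D.2.

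**Lemma D.3.** $\mathbb P(\rho_\Theta(v)>\sqrt B)\le2/\tau^2$.

*Proof.* Let $\bar G=\mathbb E[G\mid Z,J]$. Differentiating the Gaussian convolution gives $\nabla\log p_J(Z)=-\bar G$. Hence

$$\|\nabla\log\rho_\Theta(v)\|^2=\tau\|\bar G^\top u\|^2.$$

Given $(Z,J)$, the matrix $G$ is a standard Gaussian conditioned on an event of probability $p_J(Z)$. Jensen's inequality gives

$$e^{\|\bar G\|_F^2}\le\mathbb E\big[e^{\langle\bar G,G\rangle}\mid Z,J\big]\le e^{\|\bar G\|_F^2/2}/p_J(Z).$$

Thus

$$\|\bar G\|_F^2\le2\log\frac1{p_J(Z)}. \tag{6}$$

We now bound $\mathbb E\exp(\|\bar G^\top u\|^2/100)$, using that $u$ is independent of $\bar G$.

First suppose $\|\bar G\|^2\le25n$. Let $\sigma_i$ be the singular values of $\bar G$, and let $g\sim\mathsf N$ be an auxiliary vector. Then

$$\mathbb E_ue^{\|\bar G^\top u\|^2/100}=\mathbb E_{g,u}e^{u^\top\bar Gg/\sqrt{50}}\le\mathbb E_ge^{\|\bar Gg\|^2/(100n)}=\prod_i\Big(1-\frac{\sigma_i^2}{50n}\Big)^{-1/2}\le p_J(Z)^{-1/(25n)}.$$

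The last step uses (6) and $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$. Since $\mathbb E[1/p_J(Z)]\le e^b$, Jensen's inequality shows that this case contributes at most $e^{b/(25n)}$.

If instead $\|\bar G\|^2>25n$, then $\|\bar G^\top u\|^2/100\le\|\bar G\|^2/8-2n$. By conditional Jensen and (5), this case contributes at most $2e^{d/2-2n}\le1$.

Apply Lemma D.2 conditionally on $\Theta$, with $\theta=1/(200\tau)$, and average. This gives $\mathbb E\rho_\Theta(v)^\theta\le2e^{b/(25n)}$. By Markov's inequality and (4),

$$\mathbb P(\rho_\Theta(v)>\sqrt B)\le2\exp\Big(\frac b{25n}-\frac L{400\tau}\Big)\le2e^{-L/(800\tau)}\le\frac2{\tau^2}.\qquad\blacksquare$$

**Lemma D.4.** *Let $a'\in[B]$ be chosen from $(J,Y^\circ,\xi_1,\dots,\xi_B)$ and independent randomness. Then $\mathbb E\langle v,\xi_{a'}\rangle^2\le41d/\tau$.*

*Proof.* By Lemma D.3 and Cauchy–Schwarz, the event $\rho_\Theta(v)>\sqrt B$ contributes at most $\sqrt2\,d/\tau$. It remains to bound the contribution of its complement.

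Let $\mathbb P'$ be the law under which $\Theta$, $a^\star$ and $(x_1,\dots,x_B)$ are independent, each with its original marginal. Their true joint law has density $\rho_\Theta(x_{a^\star})$ with respect to $\mathbb P'$. Put $\tilde\rho=\rho_\Theta\mathbf 1\{\rho_\Theta\le\sqrt B\}$, and define

$$\widehat S=\frac1B\sum_a\tilde\rho(x_a)x_ax_a^\top,\qquad S=\int\tilde\rho(x)\,xx^\top\,\mathsf N(dx).$$

Under $\mathbb P'$, the index $a^\star$ is independent of $(\Theta,x_1,\dots,x_B,a')$. Averaging over $a^\star$, the remaining contribution equals

$$\mathbb E'[\xi_{a'}^\top\widehat S\xi_{a'}]\le\mathbb E'\|\widehat S-S\|_F+\mathbb E'\max_a\xi_a^\top S\xi_a. \tag{7}$$

*The first term.* Under $\mathbb P'$ and given $\Theta$, the matrix $\widehat S$ is an average of independent terms with mean $S$. Thus

$$\mathbb E'\|\widehat S-S\|_F^2\le B^{-1}\mathbb E'[\tilde\rho(x_1)^2\|x_1\|^4]\le B^{-1/2}\mathbb E\|v\|^4.$$

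So the first term in (7) is at most $dB^{-1/4}\le d/\tau$.

*The second term.* We have $\mathbb E'\operatorname{tr}S\le\mathbb E\|v\|^2=m$. For a unit vector $y$, split the integral according to whether $\langle y,x\rangle^2\le2L$. With $t\sim N(0,1)$, this gives

$$y^\top Sy\le2L+\sqrt B\,e^{-L/2}\,\mathbb E[t^2e^{t^2/4}]=2L+2^{3/2}\le3L.$$

Hence $\|S\|\le3L$. Given $\Theta$, it follows that

$$\mathbb E'\exp\Big(\frac{x_a^\top Sx_a}{12L}\Big)\le\exp\Big(\frac{\operatorname{tr}S}{6L}\Big).$$

Summing over $a$ and applying Jensen's inequality gives $\mathbb E'[\max_ax_a^\top Sx_a\mid\Theta]\le12L^2+2\operatorname{tr}S$.

The lengths $\|x_a\|$ are independent of the directions $\xi_a$, and $\mathbb E\|x_a\|^2=m$. Another application of Jensen's inequality, together with (4), yields

$$\mathbb E'\max_a\xi_a^\top S\xi_a\le\frac{12L^2+2m}m\le\frac{38d}\tau.$$

The three contributions sum to at most $41d/\tau$. ∎

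### D.3 Proof of Proposition D.1

Let $J(M)$ index the first rule that maximizes $\mathbb E\|\widetilde U\xi_{\widehat a}\|^2$ under $\nu_M$. Draw $M$ uniformly. Let $\widehat a$ be the action of rule $J$ at the true state. Let $a'$ be its action, with the same internal randomness, at the state $(Y^\circ,\xi_1,\dots,\xi_B)$.

The two states agree unless $\|U\|_F>Q$ or some entry of $M+U$ leaves $[0,Q)$. Since $\mathbb EU_{ij}^2=1+\tau/n\le4$, this has probability at most $4nm/Q^2+2nm/Q\le d^{-2}$. By Cauchy–Schwarz and Lemma D.4,

$$\mathbb E\langle v,\xi_{\widehat a}\rangle^2\le1+\frac{41d}\tau\le\frac{42d}\tau.$$

Using (5), we conclude that

$$\mathbb E\|\widetilde U\xi_{\widehat a}\|^2\le2\,\mathbb E\|G\|^2+2\tau\,\mathbb E\langle v,\xi_{\widehat a}\rangle^2\le94d.$$

This is the average over $M$ of the best rule's performance, so some $M$ has the required property. ∎

### D.4 Main proof

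Take $\tau=3200\kappa$ and $B=\lfloor\min\{A,e^{d/\sqrt\tau}\}\rfloor$. For large $C_3$ we have $L/\tau=\Omega(k^\star)$, and (4) holds. For small $c_3$ we also have $\log|\Pi_h|\le nL/(32\tau)$. Apply Proposition D.1 to $\Pi_h$, and fix the resulting $M$.

**An explorative policy.** Let $\pi^\circ$ sample its action from the conditional law of $a^\star$ given the state. Its feature has the law of $\frac12T_M(1,\xi,d^{-5}\widetilde U\xi)$, where $\xi=v/\|v\|$ and

$$T_M(t,x,y)=(t,\ x,\ y+d^{-5}Mx).$$

Since $d^{-5}\|M\|\le1/2$, the smallest singular value of $T_M$ is at least $1/2$.

The vector $\xi$ is uniform on the sphere. The law of $(\xi,\widetilde U)$ is invariant under signed permutations of the rows of $\widetilde U$. Thus the second moment matrix of $(1,\xi,d^{-5}\widetilde U\xi)$ is

$$\operatorname{diag}\Big(1,\ \frac{I_m}m,\ \frac{\mathbb E\|\widetilde U\xi\|^2}{nd^{10}}I_n\Big).$$

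Now $\mathbb E\|U\xi\|^2=n+\tau m$. Truncation removes at most $\mathbb E\|U\|_F^4/Q^2\le16d^{-4}$. Hence $\mathbb E\|\widetilde U\xi\|^2\ge\tau n$. All layers are identical, so

$$\lambda^\star\ge\frac\tau{16d^{10}}\ge2\kappa d^{-10}.$$

**Mixtures over $\Pi$.** Define the $n\times d$ matrix $D$ by $D(t,x,y)=y-d^{-5}Mx$. Then $DD^\top\succeq I_n$, and $D\phi(s,a)=\frac12d^{-5}\widetilde U\xi_a$.

Write $\Lambda^\circ=\Lambda_{\pi^\circ,h}$. For an arbitrary $\pi_0\in\Delta(\Pi)$, write $\Lambda=\Lambda_{\pi_0,h}$. The calculation above and Proposition D.1 give

$$D\Lambda^\circ D^\top\succeq\frac\tau{4d^{10}}I_n,\qquad \operatorname{tr}(D\Lambda D^\top)\le\frac{100d}{4d^{10}}.$$

It follows that

$$\lambda_{\min}(\Lambda)\le\frac{\operatorname{tr}(D\Lambda D^\top)}n\le\frac{75}{d^{10}}\le\frac{1200\lambda^\star}\tau\le\frac{\lambda^\star}{2\kappa}.$$

Finally, suppose $\Lambda$ is invertible. The matrix $\Lambda^{1/2}D^\top(D\Lambda D^\top)^{-1}D\Lambda^{1/2}$ is an orthogonal projection, so $\Lambda^{-1}\succeq D^\top(D\Lambda D^\top)^{-1}D$. Every positive definite $n\times n$ matrix $X$ satisfies $\operatorname{tr}(X^{-1})\ge n^2/\operatorname{tr}X$. Therefore

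$$\operatorname{tr}(\Lambda^\circ\Lambda^{-1})\ge\frac\tau{4d^{10}}\operatorname{tr}\big((D\Lambda D^\top)^{-1}\big)\ge\frac{\tau n^2}{100d}\ge\kappa d.$$

Thus $g_h(\Pi)\ge\kappa d$. ∎

## E Proof of Theorem 5.1 and Corollary 5.4

**Lemma E.1.** *Let $d\ge3$ and $6d\epsilon\le1$. For some feature map, Condition 2 of Definition 2.1 forces $\log|\Pi_h|\ge\frac{d-2}2\log\frac1{6d\epsilon}$ at every layer.*

*Proof.* Put $N=\lfloor(6d\epsilon)^{-1/2}\rfloor$. States are pairs $(i,t)$ with $i\in[d-2]$ and $t\in\{(2j-1)/(2N):j\in[N]\}$. They are drawn uniformly and independently at each layer. Action 1 has feature $(1,0,e_i)/\sqrt2$, and every other action has feature $(1,t,0)/\sqrt2$. Consider the reward vectors $(0,1,\vartheta)$ with $\vartheta\in\{0,1/N,\dots,1\}^{d-2}$.

Action 1 is optimal at $(i,t)$ exactly when $\vartheta_i>t$. A rule that errs with probability at least $1/2$ at even one state loses at least $1/(4\sqrt2\,dN^2)>\epsilon$. So each rule of an $\epsilon$-optimal policy determines $\vartheta$. This gives $|\Pi_h|\ge(N+1)^{d-2}$. ∎

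*Proof of Theorem 5.1.* The set of Theorem 5.2 satisfies Condition 1. It also satisfies Condition 2, because a mixture with value at least $V^\star-\epsilon$ has a component with at least that value. Since $\iota=O(\log(1/\epsilon))$, the upper bound follows.

Lemma E.1 gives $b^\star=\Omega(d\log(1/\epsilon))$. It remains to show that $b^\star=\Omega(dk^\star)$.

Suppose first that $k^\star\ge C_3\log\kappa$. The instance of Theorem 5.3 has $\lambda^\star/(2\kappa)\ge d^{-10}>\epsilon$. So any set with $\log|\Pi_h|\le c_3dk^\star$ violates Condition 1.

Otherwise $k^\star<C_3\log\kappa$. Since also $k^\star\le1$ when $\kappa\ge d$, we have $k^\star=O(\log d)=O(\log(1/\epsilon))$. Lemma E.1 then suffices. ∎

*Proof of Corollary 5.4.* For the upper bound, apply Theorem 5.2 with $\kappa=C_1(d/\ell)^{2/3}$ and $\epsilon=d^{-11}/(2\kappa)$.

For the lower bound, take $A=\lceil e^d\rceil$ and $\kappa=c\,(d/(\ell+\log d))^{2/3}$ for a small universal constant $c$. If $\kappa\ge2$, then $k^\star=c^{-3/2}(\ell+\log d)$. This is at least $C_3\log\kappa$ and at least $\ell/c_3$, so Theorem 5.3 applies. If $\kappa<2$, the bound $g_h(\Pi)\ge d$ suffices, in an MDP with one state and $d$ orthonormal features. ∎
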